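# One Spare Neuron per Client Dimension: How Wide Hypernetwork-Generated Models Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork gives each client of a federated system its own model, with weights that depend continuously on the client's data. If every client can be fitted with $k$ neurons, how many does the generated model need? We answer this for ReLU networks with one hidden layer and client families of dimension $r$: 1) for regression with Gaussian inputs, $k+r$ neurons always suffice, and with one fewer some family forces a constant excess risk, even if further layers are added; 2) for arbitrary client distributions and convex losses, the exact answer is $k(r+1)$; 3) in a smooth regression environment for which the width is too small, the best average excess risk under a Lipschitz bound $L$ is $\Theta(L^{-q})$ for an integer $q$. In the worst case, $q$ is one plus the number of spare neurons.

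The additive bound comes from sharing each of a client's neurons among several output slots, in proportions that vary with the client.

## 1 Introduction

Hypernetwork methods for personalized federated learning replace training on the client by a forward pass. In PeFLL (Scott et al., 2024), a client averages an embedding over its data, and a hypernetwork turns this descriptor into model weights. Two ideas motivate the design. Similar clients should receive similar models, and the models can be small because each serves only one client.

These two ideas conflict. The neurons of a network have no order, but a hypernetwork must write them into numbered slots. Consider a loop of clients, each fitted by two neurons, along which the neurons gradually trade places. A two-slot hypernetwork that tracked them would return to the first client with its slots exchanged, which no function of the client can do. It therefore fails somewhere on the loop, however large it is and however well it is trained. Such discontinuities are well known. To our knowledge, the exact amount of extra width that removes them has not been studied.

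In this work, we determine it. For regression with Gaussian inputs, **one spare neuron per dimension of the client family is necessary and sufficient**. The overhead depends neither on $k$ nor on the accuracy. In particular, $k+l$ neurons suffice whenever an $l$-dimensional descriptor tells the clients apart.

The server could instead cluster the clients and keep one hypernetwork per cluster. We show that **clusters and spare neurons trade at an exact rate**: only the number of clusters times one plus the number of spare neurons matters. For general client distributions, where quite different predictors can be optimal for one client, **the overhead becomes multiplicative**.

Failures on a few clients might seem harmless. However, PeFLL regularizes both of its networks, which limits how quickly the generated model can change. Under such a limit **missing neurons raise the average risk**, and we find the exact exponent. Section 4 gives a high-dimensional family on which even the average error stays bounded away from zero.

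## 2 Related Work

*Hypernetworks* are used for personalization by Shamsian et al. (2021), Amosy et al. (2024), Scott et al. (2024) and Zakerinia et al. (2025). Clustering is a common alternative (Ghosh et al., 2020). Fehr and Torr (2026) test experimentally whether a hypernetwork can generate very small networks that solve individual tasks. The closest theory is that of Galanti and Wolf (2020). For Sobolev targets, and under a uniqueness assumption, they show that the generated network can have the same worst-case order of size as a separately fitted one. Dayan et al. (2026) construct continuous weights for any compact family of functions in a sufficiently large architecture. Neither work determines the overhead exactly.

*Continuous weight selection* underlies the nonlinear widths of DeVore et al. (1989). Best approximation by networks is in general discontinuous (Kainen et al., 1999), continuity can worsen approximation rates (Yarotsky, 2017), and close functions need not have close weights (Berner et al., 2019; Petersen et al., 2021). Ordering a set of points is also discontinuous (Zhang et al., 2020). Dym et al. (2024) repair this by averaging over several orderings, which is the counterpart of blending whole models in our setting.

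*Neuron splitting* appears already in Fukumizu and Amari (2000). Şimşek et al. (2021) show that one extra neuron connects the permuted copies of a minimum. We need higher connectivity, which for nonnegative splittings is a theorem of Babson and Kozlov (2006) on the complex $\mathrm{Hom}(K_k,K_W)$. We combine it with approximate lifting (Lacher, 1969) and with the genus of a covering (Schwarz, 1966), which Smale (1987) used to bound branching in algorithms.

## 3 Method

Let $\sigma(t)=\max(t,0)$. A client model of width $W$ is an affine function of $x\in\mathbb R^d$ plus $W$ neurons $a_s\sigma(\langle w_s,x\rangle)$. Since $2\sigma(t)=t+|t|$, a smooth invertible change of parameters lets us write it as
$$f_\theta(x)=A(x)+\sum_{s=1}^W a_s|\langle w_s,x\rangle|,\qquad A\text{ affine}.$$
We denote the parameter space by $\Theta_W$. No bound is placed on the weights.

Except in Theorem 3.4, a client has inputs $x\sim\mathcal N(0,\mathrm{Id})$ and labels $y=g(x)+\text{noise}$, with independent centered noise of a common law. We identify the client with $g$. The excess squared risk of a model $f$ is $\|f-g\|^2$, where $\|\cdot\|$ is the Gaussian $L^2$-norm. We call $\|f-g\|$ its *error*.

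A *$k$-neuron family* is a compact set $\mathcal F\subset L^2$ of functions of width $k$. Each $g\in\mathcal F$ has a *reduced form*
$$g(x)=A(x)+\sum_{j=1}^{k'}\mu_j|\langle u_j,x\rangle|,\qquad k'\le k,\tag{1}$$
with $\mu_j\ne0$ and pairwise non-parallel unit vectors $u_j$. The family is *regular* if $k'=k$ for all its members.

Dimension means covering dimension. A compact metric space has dimension at most $r$ exactly when every open cover has a finite open refinement made of $r+1$ classes of pairwise disjoint sets (Ostrand, 1971). We call this a *colored cover*.

A *generator* of width $W$ is a continuous map $H$ from a set of clients to $\Theta_W$. We call $\mathcal F$ *$(J,W)$-servable* if, for every $\varepsilon>0$, it is covered by $J$ open sets, each carrying a generator of width $W$ with error below $\varepsilon$. The case $J=1$ is a single hypernetwork.

Several lower bounds allow more. A *general generator* of width $W$ assigns to each client a model $A(x)+\Psi(Bx)$, where only $B\in\mathbb R^{W\times d}$ must depend continuously on the client. The measurable function $\Psi$ is arbitrary. This covers any depth, activation and biases behind a first layer of width $W$.

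**Connection to PeFLL.** Take an embedding network $\phi$ that is Lipschitz in $y$, the descriptor $v(g)=\mathbb E\,\phi(x,y)$, and a continuous hypernetwork $h$. Then $h\circ v$ is a generator. On regular families the same holds for finite-sample descriptors once the inputs and noise are fixed. Our regression lower bounds therefore hold for every such draw, although the badly served clients may depend on it.

Conversely, suppose that $v:\mathcal F\to\mathbb R^l$ is injective. Then $\dim\mathcal F\le l$. For any generator $H$, a ReLU hypernetwork approximates $H\circ v^{-1}$ uniformly on $v(\mathcal F)$.

**Splitting neurons.** Let $E_{k,W}$ be the set of $k\times W$ matrices whose rows are unit vectors and whose columns each have at most one nonzero entry. For a reduced form (1) and $M\in E_{k',W}$, keep $A$ and set
$$w_s=\sum_jM_{js}u_j,\qquad a_s=\sum_j|M_{js}|\,\mu_j.\tag{2}$$
Slot $s$ then carries a share $M_{js}^2$ of neuron $j$, so these weights compute $g$ exactly. The task is to choose $M$ consistently across clients.

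**A hard family.** Let $d\ge k+r$, and let $u$ range over the unit sphere $S^r$ of $\operatorname{span}(e_k,\dots,e_{k+r})$. For $k\ge2$, let $\mathcal P_{k,r}$ consist of the functions
$$g_u(x)=\sigma\Big(\frac{\langle e_1+u,x\rangle}{\sqrt2}\Big)+\sigma\Big(\frac{\langle e_1-u,x\rangle}{\sqrt2}\Big)+\sum_{j=2}^{k-1}\sigma(x_j).\tag{3}$$
For $k=1$, take $g_u=|\langle u,x\rangle|/2$. We have $g_u=g_{u'}$ exactly when $u'=\pm u$. Thus $\mathcal P_{k,r}$ is a regular family homeomorphic to $\mathbb{RP}^r$.

### 3.1 Width Guarantees

The proofs for this subsection are in Appendix A.

**Theorem 3.1.** *Let $k,J\ge1$ and $r\ge0$.*

*(a) If $J(W-k+1)\ge r+1$, every $k$-neuron family of dimension at most $r$ is $(J,W)$-servable.*

*(b) If $J(W-k+1)\le r$, cover $\mathcal P_{k,r}$ by any $J$ open sets carrying general generators of width $W$. Then one of them has excess risk at least $1/(4\pi)$ on some client.*

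*In particular, the worst-case width for a single hypernetwork is exactly $k+r$.*

**Discussion.** Part (a) needs no separation or genericity. Neurons may appear, vanish, merge or cancel as the client varies. Part (b) uses orthonormal neurons, so poor conditioning plays no role. It holds for descriptors of any dimension and hypernetworks of any size.

**Relation to previous work.** The usual way to obtain continuous weights is to blend separately fitted models by a partition of unity, as in Dayan et al. (2026). With a colored cover this costs $k(r+1)$ neurons. Part (a) replaces the factor by an additive term. The topological step in (b) is the classical example showing that a rank-$k$ vector bundle in dimension $r$ can need $k+r$ generating sections (cf. Swan, 1967). That this many suffice for bundles does not imply (a), because neurons cannot be mixed linearly.

For regular families we can describe each family individually.

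**Theorem 3.2.** *Let $\mathcal F$ be regular, and let $G$ be the least $J$ for which it is $(J,k)$-servable. For $W\ge k$, the family is $(J,W)$-servable if and only if $J(W-k+1)\ge G$. In that case the error can be made zero.*

Thus $G$ cluster-specific generators of width $k$ can always be replaced by one of width $k+G-1$, and never by a narrower one. The construction also removes the permutation ambiguity of deep networks.

**Proposition 3.3.** *Consider fully connected ReLU networks with hidden widths $k_1,\dots,k_p$. Let $\Gamma'$ be the group of permutations of hidden units within layers, and $\Theta^\circ$ the set of weights with trivial stabilizer. Let $Z$ be a compact metric space of dimension at most $r$. The functions given by any continuous map $Z\to\Theta^\circ/\Gamma'$ are computed exactly by networks of hidden widths $k_1+r,\dots,k_p+r$ whose weights are continuous on $Z$.*

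Theorem 3.1(a) uses that a client's distribution determines its optimal predictor. Without this, blending cannot be improved.

**Theorem 3.4.** *(a) Let clients with arbitrary distributions be indexed by a compact metric space of dimension at most $r$. Suppose that the loss is convex in the prediction, and that the risk of each fixed model is continuous in the index. If every client has a width-$k$ model of risk below $\beta$, some generator of width $k(r+1)$ has risk below $\beta$ on every client.*

*(b) There is such a family of binary classification clients, each with a width-$k$ model of zero hinge loss, with the following property. Every general generator of width $W<k(r+1)$ has misclassification probability at least $c(k,r)>0$ on some client.*

### 3.2 Risk Guarantees

We now average over a client environment. Let $Z$ be a compact smooth $r$-dimensional submanifold of a Euclidean space, without boundary. Let $\mathcal T$ be a distribution on $Z$ whose density is bounded above and away from zero. Assume that the clients $g_z$ form a regular family and have, near each point, a reduced form that is Lipschitz in $z$. Define
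$$R(W,L)=\inf_H\ \mathbb E_{z\sim\mathcal T}\|f_{H(z)}-g_z\|^2,$$
where $H:Z\to\Theta_W$ is continuous and $z\mapsto f_{H(z)}$ is $L$-Lipschitz into $L^2$.

**Theorem 3.5.** *For each $W\ge k$, either $R(W,L)=0$ for all large $L$, or there is an integer $q$ with $W-k+1\le q\le r$ such that*
$$R(W,L)=\Theta(L^{-q})\qquad\text{as }L\to\infty.$$
*The rate is attained by bounded weights that are themselves $L$-Lipschitz. For $\mathcal P_{k,r}$ and $k\le W<k+r$, the second case holds with $q=W-k+1$.*

The constants depend on the environment and on $W$. The proof is in Appendix B.

**Discussion.** A bound on the weights of the embedding network and the hypernetwork gives a bound on $L$. These weights are penalized in PeFLL's objective and in its generalization bound. On $\mathcal P_{k,r}$, reaching excess risk $\varepsilon$ with $n<r$ spare neurons requires $L$ of order $\varepsilon^{-1/(n+1)}$. With $r$ spare neurons, a constant $L$ gives zero risk. Widening the client model thus permits a much smoother hypernetwork, although no single client needs the extra width.

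## 4 A Worked Example

For the family (3) we can track the dimension and write down a generator. Let $k\ge2$, $k\le W<k+r$ and $q=W-k+1$, and let $u$ be uniform on $S^r$.

Let $T$ project $u$ orthogonally onto a fixed $q$-dimensional subspace of $\operatorname{span}(e_k,\dots,e_{k+r})$ and map that subspace isometrically onto $\{t\in\mathbb R^{q+1}:\sum_st_s=0\}$. Put $t=Tu$ and fix $\tau>0$. Use $k-2$ slots for the fixed neurons of (3). Fill the other $q+1$ with $\sigma(\langle w_s,x\rangle)$, where
$$w_s=\frac{2\min(1,|t|/\tau)}{\sum_i|t_i|}\cdot\frac{|t_s|e_1+t_su}{\sqrt2},\tag{4}$$
and $w_s=0$ if $t=0$. These weights are continuous and unchanged by $u\mapsto-u$, so they define a generator.

**Theorem 4.1.** *(a) Suppose that a general generator of width $W$ produces models $f_u$ that are $L$-Lipschitz in $u$. Then, for an absolute constant $C$,*
$$\mathbb E_u\|f_u-g_u\|\ge\frac1{\sqrt{4\pi}}-C(L+1)\sqrt{q/r}.$$

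*(b) The generator (4) has $L\le\sqrt2(1+1/\tau)$. It is exact except on a fraction at most $\big(e\tau^2(r+1)/q\big)^{q/2}$ of the clients.*

The proof is in Appendix B. The two parts locate a transition at $q(L+1)^2\asymp r$. Well below it, the average client has constant error. Well above it, most clients can be served exactly.

## 5 Conclusion

A model written by a hypernetwork may have to be wider than any client requires. The worst-case width is $k+r$ for Gaussian regression and $k(r+1)$ for general clients. In smooth regression environments, a shortfall causes a polynomial loss in average risk with an integer exponent. These results concern what hypernetworks can represent. They do not say which generator training finds, or how large $G$ is on existing benchmarks.

## A Appendix - Width

Write $\Theta(g,\varepsilon)=\{\theta\in\Theta_W:\|f_\theta-g\|<\varepsilon\}$. A space is *$n$-connected* if it is nonempty and every map into it from a sphere of dimension at most $n$ extends to the ball.

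### A.1 The set of accurate weights

**Lemma A.1.** *Let $g$ have reduced form (1), with the lines $\mathbb Ru_i$ pairwise at angle at least $\rho\in(0,\pi/2]$. Suppose that no nonzero $w_s$ of $\theta\in\Theta_W$ is at angle less than $\rho$ from $\mathbb Ru_j$. Then $\|f_\theta-g\|\ge\kappa|\mu_j|$, where $\kappa=\kappa(k,W,\rho)>0$.*

*Proof.* Let $N=W+k$. For each nonzero $w_s$ and each $u_i$ with $i\ne j$, take the unit vector along the component of $u_j$ orthogonal to it. Pad this list with copies of $u_j$ to obtain $\xi_1,\dots,\xi_N$. The polynomial $p(w)=\prod_i\langle\xi_i,w\rangle^2$ vanishes at all $w_s$ and at all $u_i$ with $i\neq j$, while $p(u_j)\ge\sin^{2N}\rho$.

Let $\psi(x)$ be the contraction of $\bigotimes_i\xi_i^{\otimes2}$ with the normalized Hermite tensor of order $2N$. Then $\|\psi\|\le1$, and $\psi$ is orthogonal to affine functions. For unit $w$,
$$\mathbb E\big[\psi(x)|\langle w,x\rangle|\big]=\gamma_N\,p(w),$$
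where $\gamma_N$ is the $2N$-th normalized Hermite coefficient of $|t|$. Two integrations by parts give $\mathbb E[|t|\,\mathrm{He}_{2N}(t)]=\sqrt{2/\pi}\,\mathrm{He}_{2N-2}(0)\ne0$. Pairing $g-f_\theta$ with $\psi$ proves the claim with $\kappa=|\gamma_N|\sin^{2N}\rho$. ∎

Taking $f_\theta=0$ shows that neurons on distinct lines are linearly independent modulo affine functions. Reduced forms are therefore unique up to the order of the neurons and the signs of the $u_j$.

Let $E^+_{k,W}$ be the set of nonnegative matrices in $E_{k,W}$. For $E^+_{k,W}$, the next lemma is due to Babson and Kozlov (2006).

**Lemma A.2.** *For $W\ge k\ge0$, both $E_{k,W}$ and $E^+_{k,W}$ are $(W-k-1)$-connected.*

*Proof.* Replace $E_{k,W}$ by the homotopy equivalent space $Y_{k,W}$ in which rows need only be nonzero. We use induction on $W$. For $k=0$ the space is a point, and for $W=k$ it is nonempty. Assume $k\ge1$ and $n=W-k\ge1$.

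Let $Y^0$ be the open set where the first $W-1$ columns already have no zero row. Together with the pairwise disjoint open sets $Y^{j,\pm}=\{\pm M_{jW}>0\}$, it covers $Y_{k,W}$.

- Shrinking the last column gives $Y^0\simeq Y_{k,W-1}$, which is $(n-2)$-connected.
- The intersection $Y^0\cap Y^{j,\pm}$ is $Y_{k,W-1}\times(0,\infty)$. Its inclusion in $Y^0$ is a homotopy equivalence.
- Shrinking the first $W-1$ entries of row $j$ gives $Y^{j,\pm}\simeq Y_{k-1,W-1}$, which is $(n-1)$-connected.

Hence $Y^0\cup Y^{1,+}\simeq Y^{1,+}$ is $(n-1)$-connected. Add the remaining sets one at a time. Each step joins two $(n-1)$-connected open sets along an $(n-2)$-connected intersection. The union is $(n-1)$-connected by the van Kampen, Mayer–Vietoris and Hurewicz theorems. For $E^+_{k,W}$, use nonnegative matrices throughout. ∎

**Lemma A.3.** *Let $g$ have width $k\le W$, and let $\varepsilon>0$. There is $\delta\in(0,\varepsilon]$ such that, for $1\le i\le W-k$, every continuous map $S^{i-1}\to\Theta(g,\delta)$ extends to a map from the $i$-ball to $\Theta(g,\varepsilon)$. One $\delta$ works for all $g$ in a $k$-neuron family.*

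*Proof.* Fix a reduced form of $g$. Choose $\rho<\pi/4$ so that its lines are pairwise at angle more than $2\rho$ and $\rho\sum_j|\mu_j|<\varepsilon$. Let $\delta$ be the minimum of $\varepsilon$ and the numbers $\kappa|\mu_j|$. For $\theta\in\Theta(g,\delta)$ put
$$N_{js}=\operatorname{sign}\langle w_s,u_j\rangle\,\big(|\langle w_s,u_j\rangle|-|w_s|\cos\rho\big)_+,\qquad M_{js}=N_{js}/\nu_j,\tag{5}$$
where $\nu_j$ is the norm of row $j$ of $N$. The entry $N_{js}$ is nonzero exactly when $w_s\neq0$ is at angle less than $\rho$ from $\mathbb Ru_j$. So each column has at most one nonzero entry, and $\nu_j>0$ by Lemma A.1. Thus $\theta\mapsto M$ is a continuous map to $E_{k',W}$.

Let $\theta'$ be the weights (2) for this $M$, with inner weights $w'_s$. For $t\in[0,1]$, give $\theta^t$ the affine part of $g$ and the weights
$$w_s^t=(1-t)w_s+tw_s',\qquad a_s^t=\begin{cases}\mu_jM_{js}^2/|w_s^t|&\text{if }M_{js}\ne0,\\0&\text{if column }s\text{ is zero.}\end{cases}$$
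Suppose $M_{js}\ne0$. Then $w_s$, $w'_s$ and $w_s^t$ lie in the convex cone of half-angle $\rho$ around $\operatorname{sign}(M_{js})u_j$. Since $|w_s|\ge\nu_j|M_{js}|$ and $|w'_s|=|M_{js}|$,
$$|w_s^t|\ge\cos\rho\,\min(\nu_j,1)\,|M_{js}|.$$
It follows that $a_s^t\to0$ as $M_{js}\to0$, so $\theta^t$ is continuous in $(\theta,t)$.

The model $f_{\theta^t}$ replaces neuron $j$ of $g$ by a convex combination of neurons within angle $\rho$ of it. Hence $\|f_{\theta^t}-g\|\le\rho\sum_j|\mu_j|<\varepsilon$. Also, $\theta$ and $\theta^0$ have the same inner weights, so the segment between them lies in $\Theta(g,\varepsilon)$ by convexity.

Since $\theta^1=\theta'$, the inclusion $\Theta(g,\delta)\to\Theta(g,\varepsilon)$ is homotopic to a map that factors through $E_{k',W}$. That space is $(W-k-1)$-connected by Lemma A.2, which gives the extension.

For uniformity, let $\delta_g$ work for $g$ and $\varepsilon/2$. Cover the family by finitely many balls with centers $g$ and radii $\delta_g/2$, and let $\delta$ be the smallest radius. For $g'$ in such a ball, $\Theta(g',\delta)\subset\Theta(g,\delta_g)$ and $\Theta(g,\varepsilon/2)\subset\Theta(g',\varepsilon)$. ∎

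### A.2 Proof of Theorem 3.1

**Part (a).** Let $n=W-k$, and let $\delta(\cdot)$ be the uniform function from Lemma A.3. Set $\varepsilon_n=\varepsilon/2$ and $\varepsilon_{i-1}=\delta(\varepsilon_i)/2$ for $i=n,\dots,1$. Take a colored cover of $\mathcal F$ by nonempty sets of diameter below $\varepsilon_0$. Divide its $r+1$ classes into $J$ groups of at most $n+1$ classes. It suffices to construct a generator on the union $V$ of one group.

The nerve $K$ of this group has dimension at most $n$. For each simplex $\Delta$ of $K$, pick a client $g_\Delta$ in the intersection of its sets. We define a map $K\to\Theta_W$ by induction on skeleta, sending each $i$-simplex $\Delta$ into $\Theta(g_\Delta,\varepsilon_i)$.

A vertex is sent to exact weights for its client. Let $\Delta$ have dimension $i\ge1$. For every face $\Delta'$ we have $\|g_{\Delta'}-g_\Delta\|<\varepsilon_0$. The boundary of $\Delta$ is therefore mapped into
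$$\Theta(g_\Delta,\varepsilon_{i-1}+\varepsilon_0)\subset\Theta(g_\Delta,\delta(\varepsilon_i)),$$
and Lemma A.3 extends the map over $\Delta$.

Compose with the map $V\to K$ given by a partition of unity. It sends $g$ into a simplex $\Delta$ all of whose sets contain $g$. The error at $g$ is below $\varepsilon_n+\varepsilon_0\le\varepsilon$. ∎

**Part (b).** Let $U_u=\operatorname{span}(e_1,\dots,e_{k-1},u)$. Suppose that a model $f=A+\Psi(B\,\cdot)$ in $L^2$ has $B\xi=0$ for a unit vector $\xi\in U_u$. Put $\psi=\langle\xi,x\rangle^2-1$, so that $\|\psi\|^2=2$. As $Bx$ is independent of $\langle\xi,x\rangle$, we have $\mathbb E[\psi f]=0$. For unit $w$,
$$\mathbb E[\psi\,\sigma(\langle w,x\rangle)]=\tfrac12\mathbb E\big[\psi\,|\langle w,x\rangle|\big]=\langle w,\xi\rangle^2/\sqrt{2\pi}.$$
The neurons of $g_u$ form an orthonormal basis of $U_u$, so $\mathbb E[\psi g_u]=1/\sqrt{2\pi}$. Cauchy–Schwarz gives $\|f-g_u\|^2\ge1/(4\pi)$.

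Now suppose that a general generator has smaller excess risk throughout a set $V\subset\mathbb{RP}^r$. Then $B$ is injective on each $U_u$ over $V$, and in particular $W\ge k$. The spaces $U_u$ form the sum of the tautological line bundle and a trivial bundle. Its total Stiefel–Whitney class is $1+\alpha$, where $H^*(\mathbb{RP}^r;\mathbb F_2)=\mathbb F_2[\alpha]/(\alpha^{r+1})$ (Milnor and Stasheff, 1974).

Over $V$, the map $B$ embeds this bundle in the trivial bundle of rank $W$. The complement has rank $W-k$ and total class $(1+\alpha)^{-1}=\sum_i\alpha^i$. Hence
$$\alpha^{W-k+1}|_V=0.\tag{6}$$
If $J$ open sets satisfying (6) cover $\mathbb{RP}^r$, the relative cup product gives $\alpha^{J(W-k+1)}=0$. This forces $J(W-k+1)>r$. ∎

### A.3 Regular families

Let $\mathcal F$ be regular, and let $\widetilde{\mathcal F}$ be the set of reduced forms of its members. The group $\Gamma$ of signed permutations acts freely on it, and the orbits are the fibers over $\mathcal F$.

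If $g'\to g$ in $\mathcal F$, Lemma A.1 forces the $k$ lines of $g'$ to converge to those of $g$. The coefficients then converge by linear independence. So $\widetilde{\mathcal F}\to\mathcal F$ is a covering with group $\Gamma$. By compactness, the $|\mu_j|$ and the angles between lines are bounded away from zero.

The group $\Gamma$ also acts on the rows of matrices in $E_{k,W}$. The sign patterns make $E_{k,W}$ a finite cell complex of dimension $W-k$, and $\Gamma$ permutes the cells freely.

**Lemma A.4.** *Let $W\geq k$. There is $\delta_0>0$ such that the following are equivalent for every continuous map $\iota:X\to\mathcal F$.*

1. *Some continuous $H:X\to\Theta_W$ has $\|f_{H(z)}-\iota(z)\|<\delta_0$ for all $z$.*
2. *The pulled-back covering $\widetilde X$ has a $\Gamma$-equivariant map to $E_{k,W}$.*
3. *Some continuous $H:X\to\Theta_W$ has $f_{H(z)}=\iota(z)$ for all $z$.*

*Proof.* Choose $\rho$ and $\delta_0$ so that (5) is defined for all reduced forms and all weights of error below $\delta_0$. The uniform bounds above make this possible. Formula (5) is continuous and equivariant, so 1 implies 2. Formula (2) is unchanged when $\Gamma$ acts on both the reduced form and $M$, so 2 implies 3. Clearly 3 implies 1. ∎

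**Proof of Theorem 3.2.** Let $G'$ be the genus of the covering, that is, the least number of open sets that cover $\mathcal F$ and each admit a section. Let $n=W-k$.

Suppose that an open set $V$ carries a generator of error below $\delta_0$. By Lemma A.4, its covering is pulled back from $E_{k,W}\to E_{k,W}/\Gamma$. The quotient has dimension $n$, so a colored cover gives $n+1$ open sets with sections. Their preimages cover $V$. Hence $(J,W)$-servability implies $G'\le J(n+1)$.

Conversely, let $V$ be a union of $n+1$ open sets with sections. A partition of unity gives an equivariant map from $\widetilde V$ to the join of $n+1$ copies of $\Gamma$. This join is a free $n$-dimensional complex. Extending over one orbit of cells at a time maps it equivariantly into any $(n-1)$-connected $\Gamma$-space. Lemmas A.2 and A.4 then give an exact generator on $V$.

So $\mathcal F$ is $(J,W)$-servable exactly when $J(n+1)\ge G'$. Taking $W=k$ shows $G=G'$. ∎

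**Proof of Proposition 3.3.** Pull the covering $\Theta^\circ\to\Theta^\circ/\Gamma'$ back to $Z$. A colored cover gives $r+1$ open sets with sections. The space $\prod_iE^+_{k_i,k_i+r}$ is $(r-1)$-connected, so the preceding argument gives an equivariant map $(M_1,\dots,M_p)$ into it.

Set $M_0$ and $M_{p+1}$ to the identity. Replace the matrix $B_i$ and bias $b_i$ of layer $i$ by $M_i^\top B_iM_{i-1}$ and $M_i^\top b_i$. The new weights are $\Gamma'$-invariant, so they are continuous functions on $Z$. We have $M_iM_i^\top=\mathrm{Id}$ and $\sigma(M_i^\top y)=M_i^\top\sigma(y)$. By induction, the new activations in layer $i$ are $M_i^\top$ times the old ones, and the output is unchanged. ∎

### A.4 Proof of Theorem 3.4

**Part (a).** The sets of clients on which a fixed width-$k$ model has risk below $\beta$ form an open cover. Take a colored refinement, a model $\theta_U$ for each of its sets $U$, and a subordinate partition of unity $\lambda_U$.

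Give each color its own block of $k$ slots. On a set $U$ of that color, fill the block with the inner and outer weights of $\theta_U$ multiplied by $\sqrt{\lambda_U}$. Elsewhere fill it with zeros. Average the affine parts with weights $\lambda_U$. This generator is continuous and computes $\sum_U\lambda_Uf_{\theta_U}$, whose risk is below $\beta$ by convexity. ∎

**Part (b).** Let $d=k(r+1)$, and write $x=(x^0,\dots,x^r)$ with blocks $x^i\in\mathbb R^k$. For nonempty $I\subset\{0,\dots,r\}$, define a distribution $D_I$. The label is uniform on $\{\pm1\}$. Given the label, $x$ is standard Gaussian conditioned on
$$\|x^i\|_1\le1\ \text{ for all }i\in I\quad(y=-1),\qquad\quad\|x^i\|_1\ge3\ \text{ for all }i\in I\quad(y=+1).$$
For $i\in I$, the width-$k$ model $\|x^i\|_1-2$ has zero hinge loss on $D_I$.

Each point $z$ of the $r$-simplex is a unique convex combination of the barycenters of a chain of faces $I\subset\operatorname{supp}z$. Let $D_z$ be the same combination of the $D_I$. The coefficients are continuous in $z$. Any index in the smallest face of the chain gives a model of zero loss on $D_z$.

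Consider a general generator with $W<d$. Let $\Pi(z)$ be the orthogonal projector onto $\ker B(z)$, and put
$$\omega_i(z)=\sum_{j\in\text{block }i}\Pi(z)_{jj}=\sum_{j\in\text{block }i}\ \inf_\lambda|e_j-B(z)^\top\lambda|^2.$$
These functions are upper semicontinuous, so the sets $V_i=\{\omega_i<1/(r+1)\}$ are open. They have no common point, because $\sum_i\omega_i=\dim\ker B\ge1$.

The open form of the Knaster–Kuratowski–Mazurkiewicz lemma states that open sets $V_0,\dots,V_r$ have a common point if every $z$ lies in some $V_i$ with $i\in\operatorname{supp}z$. Hence there is a $z$ with $\omega_i(z)\ge1/(r+1)$ for all $i\in\operatorname{supp}z$. Fix this $z$.

Let $\zeta$ be a standard Gaussian vector in $\ker B(z)$. Each block $i\in\operatorname{supp}z$ contains a coordinate of $\zeta$ with variance at least $1/d$. With probability at least $3/4$, all these coordinates have magnitude at least $1/(4(r+1)\sqrt d)$. With probability at least $3/4$, we have $|\zeta|\le2\sqrt d$. Rescaling a vector with both properties gives $\xi\in\ker B(z)$ such that
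$$\|\xi^i\|_1\ge4\ \text{ for all }i\in\operatorname{supp}z,\qquad|\xi|\le32(r+1)d.$$

Let $Q=\{x:\|x^i\|_1\le1\text{ for all }i\}$. For $x\in Q$, the examples $(x,-1)$, $(x+\xi,+1)$ and $(x-\xi,+1)$ lie in the support of every $D_I$ with $I\subset\operatorname{supp}z$. Their densities under $D_z$ are therefore at least some $c'(k,r)>0$.

The generated model satisfies $f(x+\xi)+f(x-\xi)=2f(x)$, so it misclassifies one of the three. Its misclassification probability is at least $c'\operatorname{vol}(Q)/3$. ∎

## B Appendix - Risk

### B.1 Proof of Theorem 3.5

The proof adapts two devices from geometric analysis, retraction onto a skeleton and averaging over translated skeleta (Federer and Fleming, 1960; White, 1986).

Fix a smooth triangulation of $Z$. It identifies $Z$, in a bi-Lipschitz way, with a finite simplicial complex with skeleta $K_i$. Let $q$ be the least $i$ for which the covering over $K_i$ has no equivariant map to $E_{k,W}$. Put $q=\infty$ if there is no such $i$. Extending cell by cell with Lemma A.2 shows $q\ge W-k+1$.

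**Lipschitz maps.** If an equivariant map exists over a skeleton, so does a locally Lipschitz one. Approximate it uniformly by a Lipschitz matrix-valued map $N$, and average over $\Gamma$ to make $N$ equivariant. Replace $N_{js}$ by
$$\operatorname{sign}(N_{js})\Big(|N_{js}|-\max_{i\ne j}|N_{is}|\Big)_+,$$
with the empty maximum equal to zero. Each column now has at most one nonzero entry. For a close enough approximation every row has norm at least $1/2$, and we normalize the rows.

If $q=\infty$, formula (2) gives exact Lipschitz weights, so $R(W,L)=0$ for large $L$. From now on assume $q\le r$.

**Upper bound.** In the barycentric subdivision, write $z=\sum_{i=0}^r\lambda_ib_i$, where $b_i$ is the barycenter of an $i$-simplex. Let $\Lambda=\sum_{i<q}\lambda_i$. Where $\Lambda>0$, define
$$\pi(z)=\Lambda^{-1}\sum_{i<q}\lambda_ib_i\in K_{q-1}.$$
Lifting the segment from $z$ to $\pi(z)$ identifies their fibers. Composing with a Lipschitz equivariant map over $K_{q-1}$ gives an equivariant map $M$ over $\{\Lambda>0\}$, with local Lipschitz constant $O(1/\Lambda)$.

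For $\tau\in(0,1)$, apply formula (2) to $g_z$ and the matrix $\min(1,\Lambda/\tau)M$, taken to be zero where $\Lambda=0$. The resulting weights are bounded and $O(1/\tau)$-Lipschitz, and so are the models. They are exact where $\Lambda\ge\tau$.

The set $\{\Lambda<\tau\}$ has measure $O(\tau^q)$, since $q$ of the $r+1$ barycentric coordinates must be below $\tau$. Taking $\tau=C/L$ gives $R(W,L)=O(L^{-q})$.

**Lower bound.** Let $L\ge1$, let $H$ be admissible, and put $\mathrm{err}(z)=\|f_{H(z)}-g_z\|$. This function is $O(L)$-Lipschitz. Let $P$ be the nearest-point projection from a tubular neighborhood onto $Z$. Let $b$ be uniform in a small fixed ball around the origin of the ambient space.

The map $z\mapsto P(z+b)$ on $K_q$ is homotopic to the inclusion, so the two maps pull back isomorphic $\Gamma$-coverings. By Lemma A.4 and the definition of $q$, some $z\in K_q$ has $\mathrm{err}(P(z+b))\ge\delta_0$.

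This point lies in a $q$-simplex. Therefore $\mathrm{err}(P(\cdot+b))\ge\delta_0/2$ on a subset of $K_q$ of $q$-dimensional volume at least $cL^{-q}$.

Since $P$ is a submersion, the law of $P(z+b)$ has density at most $C$ with respect to $\mathcal T$, uniformly in $z$. Averaging over $b$ and using Fubini's theorem gives
$$cL^{-q}\le C\operatorname{vol}_q(K_q)\;\mathcal T(\mathrm{err}\ge\delta_0/2).$$
Hence $R(W,L)=\Omega(L^{-q})$.

**The family $\mathcal P_{k,r}$.** Embed $Z=\mathbb{RP}^r$ by $u\mapsto uu^\top$, and let $i=W-k+1\le r$. Restriction to $K_i$ is injective on $H^i$, so $\alpha^i|_{K_i}\ne0$. By (6) there is no exact generator on $K_i$. Lemma A.4 gives $q=i$. ∎

### B.2 Proof of Theorem 4.1

**Part (a).** We follow Schechtman's (1989) approach to Dvoretzky's theorem. The function $\mathrm{err}(u)=\|f_u-g_u\|$ is $L'$-Lipschitz, where $L'=L+\sqrt2$. Let $O$ be a uniformly random orthogonal transformation of $S^r$. For $a$ in a fixed great sphere $S^q$, put $X_a=\mathrm{err}(Oa)$.

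The clients on any great $q$-sphere form a copy of $\mathcal P_{k,q}$. Theorem 3.1(b) therefore gives $\sup_aX_a\ge1/\sqrt{4\pi}$ for every $O$.

For $a,a'\in S^q$, the vectors $s=(a+a')/2$ and $t=(a-a')/2$ are orthogonal. Given $Os$, the vector $Ot$ is uniform on a centered sphere of radius $|t|$ in a subspace of dimension at least $r$. The difference
$$X_a-X_{a'}=\mathrm{err}(Os+Ot)-\mathrm{err}(Os-Ot)$$
is an odd $2L'$-Lipschitz function of $Ot$. By concentration on the sphere, its sub-Gaussian norm is $O(L'|a-a'|/\sqrt r)$.

Dudley's inequality (Vershynin, 2018) bounds the expected supremum of such increments by $O(L'/\sqrt r)$ times the entropy integral of $S^q$. That integral is $O(\sqrt q)$. Thus
$$\frac1{\sqrt{4\pi}}\le\mathbb E\sup_aX_a\le\mathbb E_u\,\mathrm{err}(u)+O\big(L'\sqrt{q/r}\big).\qquad∎$$

**Part (b).** The positive and the negative entries of $t=Tu$ each have total magnitude $\frac12\sum_i|t_i|$. The neurons (4) therefore sum to $\min(1,|t|/\tau)$ times the first two terms of (3). The sum of these two terms has norm at most $\sqrt2$ and is $\sqrt2$-Lipschitz in $u$. This gives the bound on $L$, and the model is exact when $|Tu|\ge\tau$.

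For $\beta<1$, Dasgupta and Gupta (2003, Lemma 2.2) show that
$$\Pr\Big(|Tu|^2\le\frac{\beta q}{r+1}\Big)\le e^{\frac q2(1-\beta+\ln\beta)}\le(e\beta)^{q/2}.$$
Take $\beta=\tau^2(r+1)/q$. For $\beta\ge1$ the claim is trivial. ∎
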